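\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\bA}{\mb A}\newcommand{\bB}{\mb B}\newcommand{\bD}{\mb D}
\newcommand{\bE}{\mb E}\newcommand{\bI}{\mb I}\newcommand{\bK}{\mb K}
\newcommand{\bL}{\mb L}\newcommand{\bM}{\mb M}\newcommand{\bN}{\mb N}
\newcommand{\bP}{\mb P}\newcommand{\bQ}{\mb Q}\newcommand{\bR}{\mb R}
\newcommand{\bS}{\mb S}\newcommand{\bT}{\mb T}\newcommand{\bW}{\mb W}
\newcommand{\bX}{\mb X}\newcommand{\bY}{\mb Y}\newcommand{\bZ}{\mb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pto}{\xrightarrow{\,p\,}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\sn}{\sigma_{\mb n}^2}

\begin{document}

\title{Turbo Message Passing for Compressive Robust PCA:\\
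Short Proofs of State Evolution and Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive robust principal component analysis (CRPCA) is the task of separating a low-rank matrix from a sparse one, given linear measurements of their sum. He, Ma, and Yuan proved two theorems on the improved turbo message passing (ITMP) algorithm for this task: a state evolution under an i.i.d.\ error model, and a sufficient condition for the state evolution to converge to zero from every starting point. We give short proofs of both. For the first, we obtain the risk of a spectral denoiser under non-Gaussian noise by differentiating a polynomial in the noise amplitude. For the second, a change of variables reduces the two-dimensional dynamics to a one-line induction. The proofs also strengthen the results. The low-rank matrix need not be rotationally invariant, the convergence is geometric, and the exact threshold for global convergence is given by one scalar supremum.
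\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} data matrices are of low rank apart from a few grossly corrupted entries. Robust principal component analysis \cite{CLMW} seeks to separate these two parts. In its compressive version (CRPCA) \cite{WGMM}, a low-rank matrix $\bL\in\mathbb R^{n_1\times n_2}$ and a sparse matrix $\bS\in\mathbb R^{n_1\times n_2}$ are to be recovered from
\begin{equation}\label{model}
\mb y=\bA\operatorname{vec}(\bX)+\mb n,\qquad \bX=\bL+\bS,
\end{equation}
where $\bA\in\mathbb R^{m\times n}$, $n=n_1n_2$, and $\mb n\sim\mathcal N(\mb 0,\sn\bI)$.

Building on turbo compressed sensing and orthogonal approximate message passing \cite{MYP,OAMP}, He, Ma, and Yuan \cite{HMY} proposed the ITMP algorithm, in which a linear, a sparse, and a low-rank denoiser exchange estimates. Their analysis has two main results. Theorem~1 of \cite{HMY} states that, when the input errors of the nonlinear denoisers are modeled as i.i.d., the mean-square errors (MSEs) follow a deterministic recursion, the state evolution (SE). Theorem~2 of \cite{HMY} states that the noiseless SE tends to zero from every starting point once the sampling ratio $\alpha$ exceeds three thresholds $\alpha_1,\alpha_2,\alpha_3$.

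We reprove both theorems without using any lemma of \cite{HMY}. The two proofs can be read independently.
\begin{itemize}
\item \textbf{Contribution 1.} \emph{(State evolution)}: The difficulty in Theorem~\ref{thm:se} is the correlation between non-Gaussian noise and the output of the low-rank denoiser. For a monomial denoiser, this correlation is the derivative of a spectral moment with respect to the noise amplitude. The moment is a polynomial in the amplitude, so the derivative converges, concentrates, and is universal as soon as the moment has these properties. The signal need not be rotationally invariant, and the denoiser need not be monotone.
\item \textbf{Contribution 2.} \emph{(Global convergence)}: We parametrize each denoiser by the \emph{sum} of its input and output variances. This gives an explicit family of rectangles whose parameter is reduced by a fixed factor $\alpha_*/\alpha$ at each step of the SE. Theorem~\ref{thm:conv} follows, with a geometric rate and with the exact threshold $\alpha_*$. The whole proof is in Section~\ref{sec:proof}.
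\end{itemize}

\subsection{Prior Work Related to Contribution 1}
The proof in \cite{HMY} first treats Gaussian noise. It uses the unbiased risk estimates of \cite{CST,Hansen}, Lipschitz bounds obtained by differentiating the singular value decomposition (SVD), and the Gaussian Poincar\'e inequality. It then passes to general noise through Haar rotations and a Wasserstein matching of singular values. None of these steps is needed here. We keep two classical facts on which \cite{HMY} also relies: the limit theorem of Dozier and Silverstein \cite{DS} and the bound on the norm of an i.i.d.\ matrix. Both concern singular values only. Our treatment of the sparse and linear denoisers is the standard one, as in \cite{OAMP,HMY}.

Reading off a correlation from the derivative of a spectrum is the idea behind the Hellmann--Feynman formula \cite{Feynman}, and universality of mixed moments is familiar from free probability \cite{MS}. Spectral denoising at extensive rank goes back to \cite{BABP}. Semerjian \cite{Sem} studied it in the symmetric case through polynomial denoisers and Gaussian integration by parts, both of which appear below. Recently, Yun and Dudeja \cite{YD} used graph polynomials to prove a Gaussian equivalence for symmetric rotationally invariant signals. Their result covers non-additive channels, which our argument does not.

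\subsection{Prior Work Related to Contribution 2}
Following \cite{MXM}, the proof in \cite{HMY} is a phase-plane analysis. It constructs two fixed-point curves, differentiates their composition in $\alpha$ to rule out intersections, splits the plane into three regions, and compares each trajectory with a monotone one in an invariant region.

The use of nested rectangles to prove stability of a monotone system is well known from small-gain theory and max-separable Lyapunov functions \cite{DRW,RRD}. What we add is the change of variables that makes the rectangles and their contraction explicit. For the uncompressed problem with Bayes-optimal denoisers, He, Chen, Ma, Zhang, and Yuan \cite{HCMZY} recently found an exact convergence criterion that involves a sum of two normalized MSEs, as ours does. Their setting corresponds to $\alpha=1$, where neither variance feeds back into its own next update and the SE is a composition of two scalar maps. Additive thresholds also arise in convex demixing \cite{ALMT}.

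\subsection{Organization and Notation}
Section~\ref{sec:alg} recalls the algorithm. Sections~\ref{sec:se} and~\ref{sec:conv} prove the two theorems, and the appendices prove the lemmas on the low-rank and linear denoisers.

We identify an $n_1\times n_2$ matrix with its vectorization when convenient, and write $\ip{\bP}{\bQ}=\frac1n\sum_{i,j}P_{i,j}Q_{i,j}$ and $\|\bP\|_n^2=\ip{\bP}{\bP}$. The operator norm is $\|\cdot\|$. The symbols $\pto$, $o_p$, and $O_p$ refer to convergence and boundedness in probability. Convergence of empirical distributions means weak convergence in probability. If $\bY=\sum_i\sigma_i\mb u_i\mb v_i^T$ is an SVD and $f(0)=0$, then $f(\bY)=\sum_if(\sigma_i)\mb u_i\mb v_i^T$.

\section{Improved Turbo Message Passing for CRPCA}\label{sec:alg}
\subsection{System Model}
We consider \eqref{model} as $n\to\infty$ with $n_1\le n_2$, $n_1/n_2\to\beta\in(0,1]$, and $m/n\to\alpha\in(0,1]$. The matrix $\bA\mb O$ has the same law as $\bA$ for every orthogonal $\mb O$. A \emph{message} is an estimate of one of $\bX,\bS,\bL$. Its \emph{variance} is the limit in probability of its squared error in $\|\cdot\|_n$. The existence of these limits is part of Theorem~\ref{thm:se}.

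\subsection{The Algorithm}
Start from $\hat\bS^{(0)}=\hat\bL^{(0)}=\mb 0$. At iteration $t\ge1$, the linear denoiser receives $\bR_X=\hat\bS^{(t-1)}+\hat\bL^{(t-1)}$, of variance $v$, and returns the extrinsic linear MMSE estimate
\begin{equation}\label{lin}
\hat\bX^{(t)}=\bR_X+\kappa\bM(\mb y-\bA\bR_X),\qquad
\bM=\bA^T(v\bA\bA^T+\sn\bI)^{-1},\qquad \kappa=\frac{n}{\tr(\bM\bA)}.
\end{equation}
(The pseudo-inverse is used if needed.) The messages sent to the sparse and low-rank denoisers are, respectively,
\begin{equation}\label{inputs}
\hat\bX^{(t)}-\hat\bL^{(t-1)}\qquad\text{and}\qquad \hat\bX^{(t)}-\hat\bS^{(t-1)}.
\end{equation}
Given an input $\bR$ of variance $v$, the sparse denoiser computes $\bD=\eta(\bR)$ entrywise, and the low-rank denoiser computes $\bD=\sqrt{n_2v}\,f(\bR/\sqrt{n_2v})$. With $\bZ$ standing for $\bS$ or $\bL$, each returns
\begin{equation}\label{ext}
\hat\bZ^{(t)}=\hat c\,(\bD-\hat a\bR),\qquad
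\hat a=\frac{\ip{\bR-\bZ}{\bD}}{\ip{\bR-\bZ}{\bR}},\qquad
\hat c=\frac{\ip{\bD-\hat a\bR}{\bR}}{\|\bD-\hat a\bR\|_n^2}.
\end{equation}
These are the empirical coefficients analyzed in \cite[Sec.~III]{HMY}. An implementation estimates them; see Remark~\ref{rem:est}.

The choice of $\hat a$ makes $\bD-\hat a\bR$ orthogonal to $\bR-\bZ$. Hence $\hat\bZ^{(t)}$ is the orthogonal projection of $\bZ$ onto the line spanned by $\bD-\hat a\bR$, and
\begin{equation}\label{pyth}
\|\hat\bZ^{(t)}-\bZ\|_n^2=\|\bZ\|_n^2-\frac{\ip{\bD-\hat a\bR}{\bR}^2}{\|\bD-\hat a\bR\|_n^2}.
\end{equation}

\section{Asymptotic Performance Analysis}\label{sec:se}
\subsection{Preliminaries}
\begin{assumption}[Error model]\label{as:model}
At iteration $t$, the inputs of the nonlinear denoisers are modeled as
\[
\bR_S=\bS+\sqrt{u^{(t)}}\,\bN_S^{(t)},\qquad \bR_L=\bL+\sqrt{w^{(t)}}\,\bN_L^{(t)},
\]
where $u^{(t)}$ and $w^{(t)}$ are the variances of the messages in \eqref{inputs}. Each of $\bN_S^{(t)}$ and $\bN_L^{(t)}$ has i.i.d.\ entries of zero mean and unit variance. The objects $\bS,\bL,\bN_S^{(t)},\bN_L^{(t)},\bA,\mb n$ are independent.
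\end{assumption}
This is the model of \cite[Assumptions 1 and 2]{HMY}. We have spelled out the independence that is used there in Lemma~1 and in the proofs of Lemma~3 and Theorem~1. As in \cite{HMY}, the model is a hypothesis, and we do not claim that the actual iterates satisfy it.

\begin{assumption}[Regularity]\label{as:reg}\leavevmode
\begin{enumerate}
\item[(i)] The entries of $\bS$ are i.i.d. For some $k\ge1$, the entries of $\bS$ and $\bN_S^{(t)}$ have finite $2k$-th moments, and $|\eta(x)-\eta(y)|\le C(1+|x|^{k-1}+|y|^{k-1})|x-y|$.
\item[(ii)] The entries of $\bN_L^{(t)}$ have finite fourth moment, $\|\bL\|=O_p(\sqrt{n_2})$, and the empirical singular value distribution of $\bL/\sqrt{n_2}$ converges to a deterministic law $\mu_L$.
\item[(iii)] The function $f$ is continuously differentiable on $[0,\infty)$, and $f(0)=0$.
\item[(iv)] The empirical eigenvalue distribution of $\bA\bA^T$ converges to a deterministic law with compact support in $(0,\infty)$.
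\end{enumerate}
\end{assumption}
These conditions follow from \cite[Assumption 3]{HMY}. As there, the laws of the i.i.d.\ entries do not depend on $n$. The input variances and the denominators of the transfer functions below are understood to be positive, so that the formulas are defined.

We use the following published facts. Let $\bW=\bN/\sqrt{n_2}$, where $\bN\in\mathbb R^{n_1\times n_2}$ has i.i.d.\ entries of zero mean and unit variance.
\begin{enumerate}
\item[(F1)] \cite[Theorem 1.1]{DS} Let $\bB$ be independent of $\bW$, with an empirical singular value distribution that converges to a deterministic law $\nu$. For each $s>0$, that of $\bB+s\bW$ converges to a deterministic law depending only on $(\nu,s,\beta)$. (The theorem is stated for almost sure convergence; this version follows by passing to subsequences.)
\item[(F2)] \cite{YBK} If the entries have finite fourth moment, then $\|\bW\|\pto1+\sqrt\beta$. If they are Gaussian, then $\mathbb P(\|\bW\|>2+x)\le e^{-x^2/2}$ for all $n$ and $x>0$ \cite[Theorem II.13]{DavSz}.
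\end{enumerate}

\subsection{Transfer Function of the Sparse Denoiser}
\begin{lemma}\label{lem:S}
Suppose that Assumptions~\ref{as:model} and~\ref{as:reg} hold and that $\bR_S$ has variance $v$. Let $(S,R)$ be a pair of corresponding entries of $(\bS,\bR_S)$, and put
\[
a=\frac{\E[(R-S)\eta(R)]}{v},\qquad c=\frac{\E[S\eta(R)]-a\E[S^2]}{\E[(\eta(R)-aR)^2]}.
\]
Then $\hat a\pto a$, $\hat c\pto c$, and
\begin{equation}\label{varphi}
\|\hat\bS^{(t)}-\bS\|_n^2\pto\varphi(v):=(1+ca)\E[S^2]-c\,\E[S\eta(R)].
\end{equation}
\end{lemma}
\begin{proof}
Since $|\eta(x)|\le C'(1+|x|^k)$, the variables $S$, $R$, and $\eta(R)$ are square integrable. Apply the law of large numbers to \eqref{ext} and \eqref{pyth}, and note that $\E[(\eta(R)-aR)R]=\E[S\eta(R)]-a\E[S^2]$.
\end{proof}
The function $\varphi$ depends on the law of the entries of $\bN_S^{(t)}$. Like \cite{HMY}, we leave this out of the notation.

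\subsection{Transfer Function of the Low-Rank Denoiser}
Let $\bR_L$ have variance $v$, and write
\[
\bY=\frac{\bR_L}{\sqrt{n_2v}}=\bB+\bW,\qquad \bB=\frac{\bL}{\sqrt{n_2v}},\qquad \bW=\frac{\bN_L^{(t)}}{\sqrt{n_2}}.
\]
Let $\sigma$ and $\hat\sigma$ be independent samples from the limiting singular value distribution of $\bY$, given by (F1). Define
\begin{equation}\label{af}
a_f=(1-\beta)\,\E\left[\frac{f(\sigma)}{\sigma}\right]
+\beta\,\E\left[\frac{\sigma f(\sigma)-\hat\sigma f(\hat\sigma)}{\sigma^2-\hat\sigma^2}\right],
\end{equation}
where both quotients are extended by continuity. The next lemma is the key step.

\begin{lemma}[Correlation with the noise]\label{lem:key}
Under Assumptions~\ref{as:model} and~\ref{as:reg},
\[
\Lambda_n(f):=\frac1{n_1}\tr\big(f(\bY)\bW^T\big)\pto a_f.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

\begin{lemma}\label{lem:L}
Under Assumptions~\ref{as:model} and~\ref{as:reg}, $\hat a\pto a_f$, $\hat c$ converges in probability to a constant, and
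\begin{equation}\label{phi}
\|\hat\bL^{(t)}-\bL\|_n^2\pto\phi(v):=
v\,\frac{\E[\sigma^2]\,\E[f(\sigma)^2]-(\E[\sigma f(\sigma)])^2}{\E[(f(\sigma)-a_f\sigma)^2]}-v.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:L}.
\end{proof}

\subsection{Transfer Function of the Linear Denoiser}
\begin{lemma}\label{lem:X}
Let $\theta$ follow the limiting law in Assumption~\ref{as:reg}(iv), and put $\bE=\bR_X-\bX$. Suppose that $\|\bE\|_n^2\pto v$, that $\|\bT\|_n=O_p(1)$, and that $(\bE,\bT)$, $\bA$, and $\mb n$ are independent. Then
\begin{equation}\label{psi}
\|\hat\bX^{(t)}-\bX\|_n^2\pto\psi(v):=\left(\alpha\,\E\left[\frac{\theta}{v\theta+\sn}\right]\right)^{-1}-v,
\qquad \ip{\hat\bX^{(t)}-\bX}{\bT}\pto0.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:X}.
\end{proof}

\subsection{SE for the Overall Algorithm}
The functions \eqref{varphi}, \eqref{phi}, and \eqref{psi} are the transfer functions of \cite{HMY}, so the following statement contains \cite[Theorem 1]{HMY}.

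\begin{theorem}[State evolution]\label{thm:se}
Under Assumptions~\ref{as:model} and~\ref{as:reg}, the variances $\tau_X^{(t)},\tau_S^{(t)},\tau_L^{(t)}$ of $\hat\bX^{(t)},\hat\bS^{(t)},\hat\bL^{(t)}$ exist and satisfy, for $t\ge1$,
\begin{equation}\label{se}
\tau_X^{(t)}=\psi\big(\tau_S^{(t-1)}+\tau_L^{(t-1)}\big),\qquad
\tau_S^{(t)}=\varphi\big(\tau_X^{(t)}+\tau_L^{(t-1)}\big),\qquad
\tau_L^{(t)}=\phi\big(\tau_X^{(t)}+\tau_S^{(t-1)}\big).
\end{equation}
\end{theorem}
\begin{proof}
We use induction on $t$, starting from $\tau_S^{(0)}=\E[S^2]$ and $\tau_L^{(0)}=\int x^2\,d\mu_L(x)$. The errors $\bE_S=\hat\bS^{(t-1)}-\bS$ and $\bE_L=\hat\bL^{(t-1)}-\bL$ are functions of $(\bS,\bN_S^{(t-1)})$ and $(\bL,\bN_L^{(t-1)})$, respectively. For $t=1$ they equal $-\bS$ and $-\bL$. In particular, the pair is independent of $(\bA,\mb n)$.

We first check that $\ip{\bE_S}{\bE_L}\pto0$. By Lemma~\ref{lem:S}, $\bE_S$ is a linear combination of $\bS$, $\bR_S$, and $\eta(\bR_S)$ with $O_p(1)$ coefficients. Let $\bP$ be any of these three matrices. It is independent of $\bE_L$ and has i.i.d.\ square-integrable entries. Given $\bE_L$, the variable $\ip{\bP}{\bE_L}$ therefore has variance $\operatorname{Var}(P_{1,1})\|\bE_L\|_n^2/n\pto0$ and mean $\E[P_{1,1}]\,\mb 1^T\bE_L\mb 1/n$. The mean also tends to zero, because $|\mb 1^T\bE_L\mb 1|\le\sqrt n\,\|\bE_L\|$ and $\|\bE_L\|=O_p(\sqrt{n_2})$ by \eqref{ext}, (F2), and Lemma~\ref{lem:L}.

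Thus $\bR_X$, whose error is $\bE_S+\bE_L$, has variance $\tau_S^{(t-1)}+\tau_L^{(t-1)}$. Lemma~\ref{lem:X} gives the first equation. The messages in \eqref{inputs} have errors $(\hat\bX^{(t)}-\bX)-\bE_L$ and $(\hat\bX^{(t)}-\bX)-\bE_S$. Taking $\bT=\bE_L$ and $\bT=\bE_S$ in the same lemma, we get $u^{(t)}=\tau_X^{(t)}+\tau_L^{(t-1)}$ and $w^{(t)}=\tau_X^{(t)}+\tau_S^{(t-1)}$. Lemmas~\ref{lem:S} and~\ref{lem:L} give the other two equations.
\end{proof}

\begin{remark}\label{rem:est}
The theorem is unaffected if the coefficients and variances are replaced by consistent estimates, since each message then moves by $o_p(1)$ in $\|\cdot\|_n$. For $\hat a,\hat c,\kappa$ this is immediate. When $v$ is replaced by $v'\pto v$, it follows for the sparse denoiser from Assumption~\ref{as:reg}(i). For the low-rank denoiser, $\bY$ moves by $o_p(1)$ in operator norm, and $f$ is a locally uniform limit of odd polynomials. For the linear denoiser, the new matrix $\bM'$ satisfies $\bM'-\bM=(v-v')\bM'\bA\bM$ and $\|\bM'\bA\|\le1/v'$.
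\end{remark}

\section{Convergence Analysis of State Evolution}\label{sec:conv}
As in \cite[Theorem 2]{HMY}, let $\sn=0$ and let $\bA$ have orthonormal rows. Then $\psi(v)=(1/\alpha-1)v$ with $0<\alpha\le1$, and \eqref{se} becomes
\begin{equation}\label{rec}
\tau_S^{(t+1)}=\varphi\Big(\big(\tfrac1\alpha-1\big)\tau_S^{(t)}+\tfrac1\alpha\tau_L^{(t)}\Big),\qquad
\tau_L^{(t+1)}=\phi\Big(\big(\tfrac1\alpha-1\big)\tau_L^{(t)}+\tfrac1\alpha\tau_S^{(t)}\Big).
\end{equation}
The only hypothesis in this section is \cite[Assumption 4]{HMY}.
\begin{assumption}\label{as:mono}
The functions $\varphi$ and $\phi$ are continuously differentiable and strictly increasing on $[0,\infty)$, and both vanish at $0$.
\end{assumption}

We express each output variance as a function of the sum of the input and output variances. That is, we define $F$ and $G$ on $[0,\infty)$ by
\begin{equation}\label{FG}
F\big(x+\varphi(x)\big)=\varphi(x),\qquad G\big(x+\phi(x)\big)=\phi(x).
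\end{equation}
The maps $x+\varphi(x)$ and $x+\phi(x)$ are bijections of $[0,\infty)$ with derivative at least $1$. So $F$ and $G$ are differentiable and strictly increasing, have the same ranges as $\varphi$ and $\phi$, and satisfy
\begin{equation}\label{id}
\varphi\big(z-F(z)\big)=F(z),\qquad \phi\big(z-G(z)\big)=G(z)\qquad(z\ge0).
\end{equation}
The threshold for global convergence turns out to be
\begin{equation}\label{astar}
\alpha_*:=\sup_{z>0}\frac{F(z)+G(z)}{z}.
\end{equation}

\subsection{Necessary Condition for Global Convergence}
The following lemma shows that Theorem~\ref{thm:conv} is sharp. It is not used in the proof of the theorem.
\begin{lemma}\label{lem:nec}
If $\alpha<\alpha_*$, then some trajectory of \eqref{rec} stays bounded away from zero.
\end{lemma}
\begin{proof}
Choose $z>0$ with $F(z)+G(z)\ge\alpha z$. If $\tau_S^{(t)}\ge F(z)$ and $\tau_L^{(t)}\ge G(z)$, then $\tau_S^{(t+1)}\ge\varphi(z-F(z))=F(z)$, and likewise $\tau_L^{(t+1)}\ge G(z)$.
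\end{proof}

\subsection{Sufficient Condition for Global Convergence}
The three thresholds of \cite{HMY} are
\begin{gather}
\alpha_1=\sup_{x>0}\frac{\varphi'(x)}{1+\varphi'(x)},\qquad
\alpha_2=\sup_{x>0}\frac{\phi'(x)}{1+\phi'(x)},\notag\\
\alpha_3=\inf\big\{a\in(0,1):\ \Psi_1(\Psi_2(x,a),a)\le x\ \text{ for all }0<x<\sup\varphi\big\},\label{a3}
\end{gather}
where $\inf\emptyset=\infty$, and $\Psi_1(\cdot,a)$ and $\Psi_2(\cdot,a)$ are specified through their inverses
\begin{equation}\label{Psi}
\Psi_1^{-1}(x,a)=a\varphi^{-1}(x)-(1-a)x,\qquad
\Psi_2^{-1}(x,a)=a\phi^{-1}(x)-(1-a)x.
\end{equation}
For small $a$, the right-hand sides of \eqref{Psi} need not be injective. Our proof is valid for any choice of preimages in \eqref{a3}.

\begin{theorem}[Global convergence]\label{thm:conv}
Under Assumption~\ref{as:mono}, the following hold.
\begin{enumerate}
\item[(i)] If $\alpha>\alpha_*$, then for all $\tau_S^{(0)},\tau_L^{(0)}\ge0$ there is $C<\infty$ such that $\tau_S^{(t)}+\tau_L^{(t)}\le C(\alpha_*/\alpha)^t$ for all $t\ge1$.
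\item[(ii)] $\alpha_*\le\max\{\alpha_1,\alpha_2,\alpha_3\}$.
\end{enumerate}
In particular, if $\alpha>\max\{\alpha_1,\alpha_2,\alpha_3\}$, then $\tau_S^{(t)}\to0$ and $\tau_L^{(t)}\to0$ from every starting point.
\end{theorem}
The last assertion is \cite[Theorem 2]{HMY}.

\subsection{Proof of Theorem~\ref{thm:conv}}\label{sec:proof}
\emph{Part (i).} Put $\lambda=\alpha_*/\alpha<1$. Suppose that $\tau_S^{(t)}\le F(z)$ and $\tau_L^{(t)}\le G(z)$. By \eqref{astar}, the inequality $F(\lambda z)\le F(z)$, and \eqref{id},
\[
\tau_S^{(t+1)}\le\varphi\Big(\frac{F(z)+G(z)}{\alpha}-F(z)\Big)\le\varphi\big(\lambda z-F(\lambda z)\big)=F(\lambda z).
\]
By symmetry, $\tau_L^{(t+1)}\le G(\lambda z)$. The supposition holds at $t=1$ for some $z$, since $\tau_S^{(1)}$ and $\tau_L^{(1)}$ lie in the ranges of $F$ and $G$. By induction,
\[
\tau_S^{(t)}+\tau_L^{(t)}\le F(\lambda^{t-1}z)+G(\lambda^{t-1}z)\le\alpha_*\lambda^{t-1}z.
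\]

\emph{Part (ii).} Let $a$ belong to the set in \eqref{a3}, and fix $z>0$. Write $\Psi_2(F(z),a)=G(q)$ and $\Psi_1(G(q),a)=F(p)$. Then $p\le z$ by the choice of $a$, while \eqref{id} and \eqref{Psi} give
\[
F(z)=aq-G(q),\qquad G(q)=ap-F(p).
\]
Differentiating \eqref{FG} shows that $F'\le\alpha_1$ and $G'\le\alpha_2$. Hence
\begin{align*}
q\le z&\ \Longrightarrow\ F(z)+G(z)=aq+G(z)-G(q)\le aq+\alpha_2(z-q),\\
q>z&\ \Longrightarrow\ F(z)+G(z)\le F(z)+G(q)=ap+F(z)-F(p)\le ap+\alpha_1(z-p).
\end{align*}
In both cases, $F(z)+G(z)\le\max\{\alpha_1,\alpha_2,a\}\,z$. Divide by $z$, take the supremum over $z$, and then take the infimum over $a$. \hfill$\square$

\begin{remark}
The inequality in (ii) can be strict. If $\varphi=\phi$, $\varphi(x)\le x/4$ for all $x$, and $\varphi'=9$ at some point, then $\alpha_*\le2/5$ but $\alpha_1\ge9/10$.
\end{remark}

\section{Conclusions}
Each of the two theorems on ITMP rests on one elementary observation. The state evolution follows because spectral moments are polynomials in the noise amplitude. Global convergence follows because the SE maps the rectangle with corner $(F(z),G(z))$ into the one with parameter $\alpha_*z/\alpha$. It holds for $\alpha>\alpha_*$ and fails for $\alpha<\alpha_*$. Justifying the error model for the actual algorithm is a separate problem that is not addressed here; see \cite{HCMZY,YD} for a conjecture and partial results in the uncompressed case.

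\appendices
\section{Proofs Related to the Low-Rank Denoiser}
By Assumption~\ref{as:reg}(ii) and (F2), $\|\bB\|$ and $\|\bW\|$ are $O_p(1)$. So $\mu_L$ and the limiting laws in (F1) have compact support. Moreover, the average of any continuous function over the singular values of $\bB+s\bW$ converges in probability to its integral against the limiting law.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}
In the first two steps, $f(x)=x^{2d+1}$ for an integer $d\ge0$, so that $f(\bY)=(\bY\bY^T)^d\bY$.

\emph{Step 1: The limit exists and is universal.} Consider
\[
p_n(s)=\frac1{n_1}\tr\Big[\big((\bB+s\bW)(\bB+s\bW)^T\big)^{d+1}\Big].
\]
This is a polynomial in $s$ of degree at most $2d+2$, and $p_n'(1)=(2d+2)\Lambda_n(f)$. By Lagrange interpolation, $p_n'(1)$ is a fixed linear combination of $p_n(1),\dots,p_n(2d+3)$. By (F1), each of these values converges in probability to a constant determined by $(d,\mu_L,v,\beta)$. The same is therefore true of $\Lambda_n(f)$.

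\emph{Step 2: The value of the limit.} By Step 1, we may take $\bW$ Gaussian and $\bB$ deterministic with bounded norm. (For instance, let $\bL/\sqrt{n_2}$ be diagonal, with quantiles of $\mu_L$ as entries.) Gaussian integration by parts gives
\[
\E\Lambda_n(f)=\frac1n\,\E\sum_{i,j}\frac{\partial f(\bY)_{i,j}}{\partial Y_{i,j}}.
\]
Apply the product rule to $\bY\bY^T\bY\cdots\bY^T\bY$. The linear maps $\mb\Delta\mapsto\bP\mb\Delta\bQ$ and $\mb\Delta\mapsto\bP\mb\Delta^T\bQ$ have traces $\tr\bP\,\tr\bQ$ and $\tr(\bP\bQ^T)$, respectively. So the $d+1$ factors $\bY$ contribute $\tr[(\bY\bY^T)^j]\,\tr[(\bY^T\bY)^{d-j}]$ for $j=0,\dots,d$, and each of the $d$ factors $\bY^T$ contributes $\tr[(\bY\bY^T)^d]$. Put $m_j=\frac1{n_1}\tr[(\bY\bY^T)^j]$. Since $\tr[(\bY^T\bY)^j]$ equals $n_1m_j$ for $j\ge1$ and $n_2$ for $j=0$,
\[
\E\Lambda_n(f)=\E\left[\frac{n_2-n_1+d}{n_2}\,m_d+\frac{n_1}{n_2}\sum_{j=0}^dm_jm_{d-j}\right].
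\]
The variables under both expectations are bounded by a fixed polynomial in $\|\bW\|$, so they are uniformly integrable by (F2). The limit in Step 1 is thus
\[
(1-\beta)\,\E[\sigma^{2d}]+\beta\,\E\Big[\sum_{j=0}^d\sigma^{2j}\hat\sigma^{2(d-j)}\Big]=a_f.
\]
By linearity, the lemma holds for all odd polynomials.

\emph{Step 3: General $f$.} Fix $\epsilon>0$ and $b>0$ with $\sigma\le b$ almost surely. Approximating $x\mapsto f'(\sqrt x)$ on $[0,b^2]$ by Weierstrass' theorem, we obtain an odd polynomial $g$ such that $h=f-g$ satisfies $|h'|\le\epsilon$ on $[0,b]$. As $h(0)=0$, also $|h(x)|\le\epsilon x$ there. The identity
\[
\frac{xh(x)-yh(y)}{x^2-y^2}=\frac12\left(\frac{h(x)-h(y)}{x-y}+\frac{h(x)+h(y)}{x+y}\right)
\]
then gives $|a_h|\le\epsilon$. On the event $\{\|\bY\|\le b,\ \|\bW\|\le b\}$, we have $|\Lambda_n(h)|\le\|h(\bY)\|\,\|\bW\|\le b^2\epsilon$, and hence
\[
|\Lambda_n(f)-a_f|\le|\Lambda_n(g)-a_g|+(b^2+1)\epsilon.
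\]
Letting $n\to\infty$, then $\epsilon\to0$, and then $b\to\infty$ proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:L}}\label{app:L}
Write $\bR=\bR_L=\bL+\bE$. The law of large numbers gives $\|\bE\|_n^2\pto v$. Given $\bL$, the variable $\ip{\bL}{\bE}$ has mean zero and variance $v\|\bL\|_n^2/n$, so it tends to zero in probability. Since $\ip{\bE}{\bD}=v\Lambda_n(f)$, Lemma~\ref{lem:key} gives $\hat a\pto a_f$. The remaining inner products depend only on the singular values of $\bY$:
\[
\|\bR\|_n^2\pto v\,\E[\sigma^2],\qquad \ip{\bR}{\bD}\pto v\,\E[\sigma f(\sigma)],\qquad \|\bD\|_n^2\pto v\,\E[f(\sigma)^2].
\]
Thus $\hat c$ converges, $\|\bL\|_n^2\pto v\,\E[\sigma^2]-v$, and \eqref{pyth} yields
\[
\|\hat\bL^{(t)}-\bL\|_n^2\pto v\,\E[\sigma^2]-v-v\,\frac{\big(\E[(f(\sigma)-a_f\sigma)\sigma]\big)^2}{\E[(f(\sigma)-a_f\sigma)^2]}.
\]
This equals \eqref{phi}, because the pairs $(\sigma,f(\sigma)-a_f\sigma)$ and $(\sigma,f(\sigma))$ have the same Gram determinant. \hfill$\square$

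\section{Proof of Lemma~\ref{lem:X}}\label{app:X}
Assumption~\ref{as:reg}(iv) gives $\kappa\pto\psi(v)+v$. By \eqref{lin},
\[
\hat\bX^{(t)}-\bX=\bK\bE+\mb\xi,\qquad \bK=\bI-\kappa\bM\bA,\qquad \mb\xi=\kappa\bM\mb n.
\]
The matrix $\bK$ is symmetric with zero trace. Given $(\bA,\bE,\bT)$, the vector $\mb\xi$ is centered Gaussian with covariance $\mb C=\kappa^2\sn\bM\bM^T$. The definition of $\bM$ gives
\begin{equation}\label{Mid}
v(\bM\bA)^2+\sn\bM\bM^T=\bM\bA\preceq\bI/v,
\end{equation}
so $\|\bK\|$ and $\|\mb C\|$ are $O_p(1)$. By Chebyshev's inequality, $\|\mb\xi\|_n^2=\frac1n\tr\mb C+o_p(1)$, and both $\ip{\mb\xi}{\bK\bE}$ and $\ip{\mb\xi}{\bT}$ are $o_p(1)$.

Let $\bQ$ be $\bK$ or $\bK^2$, and let $\mb x$ be independent of $\bA$ with $\|\mb x\|_n=O_p(1)$. The law of $\bQ$ is invariant under orthogonal conjugation. In $\ip{\mb x}{\bQ\mb x}$ we may therefore replace the direction of $\mb x$ by that of an independent standard Gaussian vector $\mb g$. Given $\bQ$, the variable $\ip{\mb g}{\bQ\mb g}$ has mean $\frac1n\tr\bQ$ and variance at most $2\|\bQ\|^2/n$. Since $\|\mb g\|_n\pto1$,
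\[
\ip{\mb x}{\bQ\mb x}=\|\mb x\|_n^2\,\tfrac1n\tr\bQ+o_p(1).
\]
Taking $\bQ=\bK$ and $\mb x=\bE\pm\bT$ gives $\ip{\bK\bE}{\bT}\pto0$, which proves the second claim. Taking $\bQ=\bK^2$ and $\mb x=\bE$, and using \eqref{Mid}, we obtain
\[
\|\hat\bX^{(t)}-\bX\|_n^2=\tfrac1n\tr(v\bK^2+\mb C)+o_p(1)
=\tfrac1n\tr\big(v\bI+(\kappa^2-2v\kappa)\bM\bA\big)+o_p(1)=\kappa-v+o_p(1),
\]
which proves the first. \hfill$\square$

\end{document}
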